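# Low Density Stabilizer Codes Do Not Reach the No-Cloning Threshold of the Depolarizing Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the no-cloning theorem, no quantum code corrects depolarizing noise of error probability $p=1/4$. We show that sparse stabilizer codes fail strictly earlier. There is an absolute constant $c>0$ such that any qubit stabilizer code in which every qubit is acted on by a stabilizer of weight at most $m$ has decoding error probability at least $1/6$ at $p=1/4-c^m$, whatever its length and its nonzero number of encoded qubits. This covers all quantum LDPC codes of distance at least two. The proof compares the depolarizing channel with a self-dual erasure channel, over which decoding is governed by ranks.

Over the erasure channel itself, the no-cloning threshold $1/2$ is attained by surface codes. We show that their achievable rates nevertheless satisfy $R\le 50(1-2p)^2$, for arbitrary tilings. They therefore achieve a vanishing fraction of the capacity as $p$ tends to $1/2$.

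## 1 Introduction

Gallager [11] showed that parity checks of bounded weight keep a classical code away from capacity. Delfosse and Zémor [8] found a quantum counterpart for the erasure channel. They recovered the no-cloning bound $R\le 1-2p$ for stabilizer codes from the ranks of random submatrices, and they improved it for generators of bounded weight. They asked for an extension of their approach to the depolarizing channel.

For that channel the no-cloning bound reads $R\le 1-4p$ [5, 6, 20], so every threshold is at most $1/4$. Random stabilizer codes reach $p\approx0.1893$ [4], and degenerate ones do slightly better [9, 10]. For unrestricted codes, a lower bound of about $0.2214$ is reported in [24].

Upper bounds on the *rate* have been improved many times, see for example [17, 20], and the capacity of stabilizer codes is now known for $p\le 0.146$ [23]. None of these results lowers the *threshold* bound $1/4$; see the discussion in [14]. To our knowledge, no better threshold bound was available even for the class of codes with generators of a given weight.

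Our main result, Theorem 4.1, gives one. If every qubit lies in the support of a stabilizer of weight at most $m$, then the threshold is at most
$$p_m=\tfrac14-c^m ,$$
and achievable rates satisfy $R\le 1-p/p_m$. Nothing is assumed about the geometry, the qubit degrees or the remaining generators. The theorem thus applies to quantum LDPC codes, and also to their concatenation with arbitrary outer stabilizer codes. The constant $c$ is very small and we do not compute it. Whether all stabilizer codes stay uniformly below $1/4$ remains open.

The proof has two steps.

1. We dominate depolarizing noise at $p=1/4$ by a channel that reveals a random subspace with a self-dual distribution. This reduces the no-cloning bound to a dimension count.
2. The comparison is tight only for the posterior distribution $(\frac38,\frac38,\frac18,\frac18)$. We show that a short stabilizer prevents posteriors from staying there.

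The comparison uses the less noisy order [13] in its $\chi^2$ form [16], as in the information-percolation method [1, 19]. Trading a local gain for a shift of the threshold follows Aizenman and Grimmett [2].

No such shift occurs over the erasure channel, where the toric code has threshold $1/2$ [21]. There we prove a loss in rate instead: surface codes satisfy $R\le50(1-2p)^2$ (Theorem 5.1). The bounds of [8, 22] are linear in $1-2p$.

Section 2 fixes notation. Section 3 gives the bound for general stabilizer codes, and Section 4 improves it for sparse ones. Section 5 treats surface codes and percolation. Two technical lemmas are proved in the appendix.

## 2 Background

### 2.1 Stabilizer codes

We ignore phases and identify $\mathcal P=\{I,X,Y,Z\}$ with $\mathbb F_2^2$. Two elements of $\mathcal P^n$ commute when their symplectic product $\langle u,v\rangle$ is zero. An $[[n,k]]$ stabilizer code is given by a subspace $S\subset S^\perp$ of dimension $n-k$. We always assume $k\ge1$.

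**Definition 2.1.** The code is *$m$-covered* if every qubit belongs to the support of an element of $S$ of weight at most $m$.

A code with generators of weight at most $m$ and distance at least two is $m$-covered. Indeed, a qubit outside every generator would carry a logical operator of weight one.

### 2.2 The depolarizing channel

The error $E\in\mathcal P^n$ has independent components. Each equals $I$ with probability $1-p$, and $X$, $Y$ or $Z$ with probability $p/3$ each, where $p\le3/4$. A decoder must recover the coset $E+S$ from the syndrome $\sigma(E)$. Let $P_{err}$ be its failure probability and put
$$h_p(S)=H\big(E+S\mid\sigma(E)\big).$$
With $h_2$ the binary entropy, Fano's inequality gives
$$h_p(S)\le h_2(P_{err})+2kP_{err}.\tag{1}$$

Let $\xi$ be uniform in $S^\perp$ and independent of $E$, and let $L=\xi+S$. Given $\sigma(E)$, the vector $\xi+E$ is independent of $E$. Given $\xi+E$, knowing $L$ amounts to knowing $E+S$. Hence
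$$h_p(S)=2k-I(L;\xi+E).\tag{2}$$

### 2.3 Classical channels on $\mathcal P$

We use the following channels with input $x\in\mathcal P$.

- $\mathsf W_p$ outputs $x+e$, where $e$ is a depolarizing error. We write $\mathsf W=\mathsf W_{1/4}$.
- $\mathsf T$ outputs $x$.
- $\mathsf O$ outputs nothing.
- $\mathsf M$ picks $u\in\{X,Y,Z\}$ uniformly and outputs $(u,\langle u,x\rangle)$.

A convex combination of channels always means that one of them is drawn at random and that *the receiver is told which one*. Channels act independently on the $n$ coordinates.

## 3 A combinatorial bound for the depolarizing channel

### 3.1 A self-dual erasure channel

Our reference channel is
$$\mathsf B=\tfrac38\mathsf T+\tfrac14\mathsf M+\tfrac38\mathsf O .$$
It reveals $\langle v,\xi\rangle$ for all $v$ in a random subspace $V=V_1\oplus\dots\oplus V_n$, where each $V_i$ is $\mathcal P$, a line, or $0$. Every line of $\mathcal P$ is its own orthogonal, so $V$ and $V^\perp$ have the same distribution.

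**Lemma 3.1.** For a fixed subspace $V$, the information on $L$ revealed in this way is
$$\iota(V)=\dim(V\cap S^\perp)-\dim(V\cap S).$$
Moreover $\iota(V)+\iota(V^\perp)=2k$.

*Proof.* The observation has entropy $\dim V-\dim(V\cap S)$. Given $L$, it has entropy $\dim V-\dim(V\cap S^\perp)$. For the second claim, apply
$$\dim(V^\perp\cap C^\perp)=2n-\dim V-\dim C+\dim(V\cap C)$$
to $C=S$ and to $C=S^\perp$, and subtract. ∎

### 3.2 Two comparison lemmas

Let $\pi$ be a distribution on $\mathcal P$ and let $f:\mathcal P\to\mathbb R$. Put $d_x=\pi_x(f(x)-\mathbb E_\pi f)$, so that $\sum_xd_x=0$. The *gain* of a channel $\mathsf A$ is the variance of $f$ explained by its output:
$$\Gamma_{\mathsf A}(\pi,f)=\operatorname{Var}\mathbb E[f\mid\text{output}]=\sum_y\frac{\big(\sum_x\mathsf A(y|x)d_x\big)^2}{\sum_x\mathsf A(y|x)\pi_x}.$$
Here and below, terms with a zero denominator are omitted. The gain is affine in $\mathsf A$, and $0=\Gamma_{\mathsf O}\le\Gamma_{\mathsf A}\le\Gamma_{\mathsf T}$.

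For $u\in\{X,Y,Z\}$, set
$$b_u=\sum_x(-1)^{\langle u,x\rangle}\pi_x,\qquad c_u=\sum_x(-1)^{\langle u,x\rangle}d_x .$$

**Lemma 3.2.** The difference $\Delta=\Gamma_{\mathsf B}-\Gamma_{\mathsf W}$ is given by
$$\Delta=\sum_x\frac{d_x^2}{\pi_x}\,\frac{(8\pi_x-3)^2}{24(8\pi_x+1)}+\frac1{12}\sum_u\frac{c_u^2b_u^2}{1-b_u^2}.$$
In particular,
$$\Delta\ \ge\ \frac1{216}\sum_x\frac{d_x^2}{\pi_x}(8\pi_x-3)^2+\frac1{12}\sum_uc_u^2b_u^2\ \ge\ 0.\tag{3}$$

*Proof.* Since $\mathsf W(y|x)=\frac23\mathbf 1_{x=y}+\frac1{12}$, we have
$$\Gamma_{\mathsf W}=\sum_x\frac{16\,d_x^2}{3(8\pi_x+1)},\qquad\Gamma_{\mathsf T}=\sum_x\frac{d_x^2}{\pi_x},\qquad\Gamma_{\mathsf M}=\frac13\sum_u\frac{c_u^2}{1-b_u^2}.$$
Write $1/(1-b_u^2)=1+b_u^2/(1-b_u^2)$ and use Parseval's identity $\sum_uc_u^2=4\sum_xd_x^2$. It remains to observe that
$$\frac3{8q}+\frac13-\frac{16}{3(8q+1)}=\frac{(8q-3)^2}{24q(8q+1)}.\qquad∎$$

Now let $\xi$ have an *arbitrary* distribution on $S^\perp$, and let $\varphi$ be a real function on $S^\perp$. Send $\xi$ through $\mathsf A$, call the output $y$, and put
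$$F(\mathsf A)=\operatorname{Var}\mathbb E[\varphi(\xi)\mid y].$$
Let $y_{\sim i}$ denote the outputs other than the $i$-th. Let $\pi^i$ be the distribution of $\xi_i$ given $y_{\sim i}$, and let $f^i(x)=\mathbb E[\varphi(\xi)\mid y_{\sim i},\,\xi_i=x]$.

**Lemma 3.3.** For $\mathsf A_t=(1-t)\mathsf A_0+t\mathsf A_1$, we have
$$\frac d{dt}F(\mathsf A_t)=\sum_{i=1}^n\mathbb E\big[(\Gamma_{\mathsf A_1}-\Gamma_{\mathsf A_0})(\pi^i,f^i)\big],$$
where $y_{\sim i}$ is produced by $\mathsf A_t$. In particular, $\Gamma_{\mathsf A_0}\le\Gamma_{\mathsf A_1}$ implies $F(\mathsf A_0)\le F(\mathsf A_1)$.

*Proof.* Give each coordinate its own parameter $t_i$. By the law of total variance,
$$F=\operatorname{Var}\mathbb E[\varphi(\xi)\mid y_{\sim i}]+\mathbb E\,\Gamma_{\mathsf A_{t_i}}(\pi^i,f^i).$$
The first term does not depend on $t_i$, and the second is affine in $t_i$. Sum the partial derivatives. ∎

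### 3.3 From comparison to achievable rates

We say that $S$ is *dominated at $p_*$* if $F(\mathsf W_{p_*})\le F(\mathsf B)$ for every distribution on $S^\perp$ and every $\varphi$.

**Theorem 3.4.** If $S$ is dominated at $p_*\in(0,1/4]$, then for all $p\le3/4$,
$$h_p(S)\ \ge\ k-n\max(0,\,1-p/p_*).$$

*Proof.* We first pass from variance to information, as in [16]. Let $\mu\ll\nu$ be distributions on $S^\perp$ and let $\nu_t=(1-t)\nu+t\mu$. Denote by $\mu',\nu',\nu_t'$ the corresponding output distributions of a channel. Taylor's formula gives, in nats,
$$D(\mu'\|\nu')=\int_0^1(1-t)\sum_y\frac{(\mu'(y)-\nu'(y))^2}{\nu'_t(y)}\,dt .$$
The sum equals $F$ for the distribution $\nu_t$ and the function $\varphi=(\mu-\nu)/\nu_t$. The divergence is therefore no larger for $\mathsf W_{p_*}$ than for $\mathsf B$.

Take $\nu$ to be the distribution of $\xi$ and $\mu$ its distribution given $L$, and average over $L$. We find that $\mathsf B$ reveals at least as much information on $L$ as $\mathsf W_{p_*}$, for every distribution of $\xi$ on $S^\perp$.

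Now let $\xi$ be uniform, let $p\le p_*$, and put $\theta=1-p/p_*$. The channel $\mathsf W_p$ is obtained from $(1-\theta)\mathsf W_{p_*}+\theta\mathsf T$ by forgetting which channel was used. Let $K$ be the set of coordinates sent through $\mathsf T$. Apply the preceding comparison conditionally on $K$ and $\xi_K$. This gives
$$I(L;\xi+E)\le\mathbb E\,\iota(V^+),$$
where $V^+$ is $V$ with $V_i$ replaced by $\mathcal P$ for $i\in K$.

Let $V^-$ be $V$ with these $V_i$ replaced by $0$. Then $(V^+)^\perp$ is distributed as $V^-$, so Lemma 3.1 gives $\mathbb E\,\iota(V^+)+\mathbb E\,\iota(V^-)=2k$. Also $\iota(V^+)-\iota(V^-)\le2|K|$. Hence $\mathbb E\,\iota(V^+)\le k+\theta n$, and (2) gives the claim.

For $p_*\le p\le 3/4$, the channel $\mathsf W_p$ is obtained by adding noise to $\mathsf W_{p_*}$. So $h_p(S)\ge h_{p_*}(S)\ge k$. ∎

By Lemmas 3.2 and 3.3, every code is dominated at $1/4$. Together with (1), this recovers the no-cloning bound.

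**Corollary 3.5.** For $p\le1/4$, achievable rates of stabilizer codes satisfy $R\le1-4p$.

## 4 Depolarizing threshold of low density stabilizer codes

**Theorem 4.1.** There is an absolute constant $c>0$ such that every $m$-covered stabilizer code is dominated at $p_m=\frac14-c^m$. Consequently:

1. For $p_m\le p\le3/4$, every $m$-covered $[[n,k]]$ code with $k\ge1$ satisfies $h_p(S)\ge k$, and every decoder has $P_{err}\ge1/6$.
2. For $p\le p_m$, achievable rates of $m$-covered codes satisfy $R\le1-p/p_m$.

Note that $k-h_p(S)$ is the coherent information of the code. Part 1 says that it is never positive for $p_m\le p\le 3/4$.

**Method.** Lowering $p$ by $\delta/4$ raises the gain at a coordinate by at most $\delta\,\Gamma_{\mathsf T}$. We want to pay for this with the gap $\Delta$. This is impossible pointwise, because $\Delta$ vanishes at
$$\pi=(\tfrac38,\tfrac38,\tfrac18,\tfrac18),\qquad f=(1,-1,0,0).$$
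We therefore insert between $\mathsf W$ and $\mathsf B$ a channel with many different outputs. The outputs on the support of a short stabilizer then move $\pi^i$ away from this distribution often enough.

### 4.1 An intermediate channel

Let $\Lambda$ be the set of nonzero functions $\ell:\mathcal P\to\{0,1,\dots,9\}$. Define a channel with outputs in $\Lambda$ by
$$\mathsf U(\ell|x)=\ell(x)/45000 .$$

**Lemma 4.2.** There are real constants $\alpha,\beta,C$ such that, for all $\pi$ and $f$,
$$|\Gamma_{\mathsf U}-\alpha\Gamma_{\mathsf T}-\beta\Gamma_{\mathsf M}|\le C\Delta .$$

The proof is in the appendix. Set
$$\mathsf A=\tfrac12\mathsf W+\tfrac12\mathsf B+\eta\big(\mathsf U-\alpha\mathsf T-\beta\mathsf M-(1-\alpha-\beta)\mathsf O\big).$$
We fix an absolute constant $\eta>0$ so small that $\eta C\le1/4$ and that $\mathsf A$ is a convex combination of $\mathsf W,\mathsf T,\mathsf M,\mathsf O,\mathsf U$. This is possible because $\mathsf T,\mathsf M,\mathsf O$ all have positive weight in $\mathsf B$. Then
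$$\Gamma_{\mathsf W}\le\Gamma_{\mathsf A}\le\Gamma_{\mathsf B}-\tfrac14\Delta.\tag{4}$$

### 4.2 The gain from a short stabilizer

For a function on the grid $\{1,\dots,9\}^N$, let $\|\cdot\|$ denote its maximum absolute value. The next lemma is also proved in the appendix.

**Lemma 4.3.** If the polynomial $P$ has degree at most $2$ in each variable, and $Q$ has degree at most $1$ in each variable, then $\|PQ\|\ge3072^{-N}\|P\|\,\|Q\|$.

**Proposition 4.4.** There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\xi$ have any distribution on $S^\perp$. Let $y_{\sim i}$ be produced by a convex combination of $\mathsf W,\mathsf T,\mathsf M,\mathsf O,\mathsf U$ in which $\mathsf U$ has weight at least $\eta/2$. If $i$ lies in the support of some $s\in S$ of weight at most $m$, then
$$\mathbb E\,\Delta(\pi^i,f^i)\ \ge\ c_1^m\ \mathbb E\,\Gamma_{\mathsf T}(\pi^i,f^i).$$

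*Proof.* **Reduction to polynomials.** Up to scaling and permutation, the likelihood functions of the outputs of $\mathsf W,\mathsf T,\mathsf M,\mathsf O$ are
$$(9,1,1,1),\quad(1,0,0,0),\quad(1,1,0,0),\quad(1,1,1,1).$$
All of them belong to $\Lambda$. Merging outputs with proportional likelihoods changes no posterior. We may thus assume that the channel outputs $\ell\in\Lambda$ with probability $a(\ell)\ell(x)$, where
$$a_0\le a(\ell)\le1,\qquad a_0=\eta/90000 .$$

Let $J$ be the support of $s$ with $i$ removed. Condition on the outputs outside $J\cup\{i\}$. Group the outputs $\ell=(\ell_j)_{j\in J}$ according to the supports $\Omega_j\subset\mathcal P$ of the functions $\ell_j$. It suffices to prove the inequality for the contribution of each group. A group is a grid $\{1,\dots,9\}^N$ with $N=\sum_j|\Omega_j|\le4m$.

For $x\in\mathcal P$ and $w\in\prod_j\Omega_j$, let $\rho(x,w)$ be the probability that $\xi_i=x$ and $\xi_J=w$, given the outside outputs. Let $\bar\varphi(x,w)$ be the corresponding conditional mean of $\varphi(\xi)$. Define
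$$Z_x=\sum_w\rho(x,w)\prod_{j\in J}\ell_j(w_j),\qquad\Phi_x=\sum_w\rho(x,w)\bar\varphi(x,w)\prod_{j\in J}\ell_j(w_j).$$
With $Z=\sum_xZ_x$ and $\Phi=\sum_x\Phi_x$, put
$$P_x=\Phi_xZ-\Phi Z_x,\qquad Q_x=8Z_x-3Z.$$
The output $\ell$ has probability $Z\prod_ja(\ell_j)$, and it yields
$$\pi^i_x=Z_x/Z,\qquad d_x=P_x/Z^2,\qquad 8\pi^i_x-3=Q_x/Z.$$

Let $\mathcal T$ and $\mathcal D$ be the contributions of the group to $\mathbb E\,\Gamma_{\mathsf T}$ and $\mathbb E\,\Delta$. By (3),
$$\mathcal T\le\sum_\ell\sum_x\frac{P_x^2}{Z^2Z_x},\qquad\mathcal D\ge\frac{a_0^m}{216}\sum_\ell\sum_x\frac{P_x^2Q_x^2}{Z^4Z_x}.$$
All these quantities are homogeneous of degree one in $\rho$, so we may assume $\sum_{x,w}\rho(x,w)=1$. Put $z_x=\sum_w\rho(x,w)$. On the grid we have $z_x\le Z_x\le9^mz_x$ and $1\le Z\le9^m$. If $z_x=0$, then $P_x=0$. Lemma 4.3 now gives
$$\mathcal T\le9^{4m}\sum_x\frac{\|P_x\|^2}{z_x},\qquad\mathcal D\ge\frac{a_0^m}{216\cdot9^{5m}\cdot3072^{8m}}\sum_x\frac{\|P_x\|^2\,\|Q_x\|^2}{z_x}.\tag{5}$$

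**At most one $Q_x$ is small.** The coefficient of $\prod_j\ell_j(w_j)$ in $Q_x$ is
$$q_x(w)=8\rho(x,w)-3\rho(w),\qquad\text{where }\rho(w)=\sum_{x'}\rho(x',w).$$
Since $\langle s,\xi\rangle=0$ and $s_i\ne I$, only two values of $\xi_i$ are allowed for a given $w$. Take $x\ne x'$.

- If one of them is not allowed, its coefficient is $-3\rho(w)$.
- If both are allowed, then $q_x(w)+q_{x'}(w)=2\rho(w)$.

In both cases $|q_x(w)|+|q_{x'}(w)|\ge2\rho(w)$. Hence
$$\sum_w|q_x(w)|+\sum_w|q_{x'}(w)|\ge2 .$$
Each $q_x(w)$ is an alternating sum of $2^{|J|}$ values of $Q_x$ on the grid: let $\ell_j(w_j)$ range over $\{1,2\}$ and set all other variables to $1$. There are at most $4^{|J|}$ words $w$, so $\sum_w|q_x(w)|\le8^m\|Q_x\|$. It follows that $\|Q_x\|\ge8^{-m}$ for every $x$, with at most one exception $x_0$.

**The exception is harmless.** Suppose that $x_0$ exists. Setting all variables to $1$ gives $|8z_{x_0}-3|<1$, so $z_{x_0}>1/4$. Since $\sum_xP_x=0$,
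$$\frac{\|P_{x_0}\|^2}{z_{x_0}}\le12\sum_{x\ne x_0}\frac{\|P_x\|^2}{z_x}.$$
Whether or not $x_0$ exists, we obtain
$$\sum_x\frac{\|P_x\|^2\|Q_x\|^2}{z_x}\ge\frac{64^{-m}}{13}\sum_x\frac{\|P_x\|^2}{z_x}.$$
With (5), this gives $\mathcal D\ge c_1^m\,\mathcal T$ for an absolute constant $c_1$. ∎

### 4.3 Proof of Theorem 4.1

Take $c=c_1/32$ and $\delta=4c^m$. Then $\delta\le c_1^m/8$ and $p_m=(1-\delta)/4$. Put
$$\mathsf A_0=(1-\delta)\mathsf A+\delta\mathsf T,\qquad\mathsf A_1=\tfrac12\mathsf A+\tfrac12\mathsf B .$$
We claim that, for every distribution on $S^\perp$ and every $\varphi$,
$$F(\mathsf W_{p_m})\le F\big((1-\delta)\mathsf W+\delta\mathsf T\big)\le F(\mathsf A_0)\le F(\mathsf A_1)\le F(\mathsf B).$$

The first inequality holds because $\mathsf W_{p_m}$ is obtained from the second channel by discarding information. The second and fourth follow from (4) and Lemma 3.3.

For the third, (4) gives
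$$\Gamma_{\mathsf A_1}-\Gamma_{\mathsf A_0}=\tfrac12(\Gamma_{\mathsf B}-\Gamma_{\mathsf A})-\delta(\Gamma_{\mathsf T}-\Gamma_{\mathsf A})\ \ge\ \tfrac18\Delta-\delta\,\Gamma_{\mathsf T}.$$
On the whole segment from $\mathsf A_0$ to $\mathsf A_1$, the weight of $\mathsf U$ is at least $\eta/2$. The code is $m$-covered, so Proposition 4.4 applies at every coordinate. Each term of the derivative in Lemma 3.3 is therefore nonnegative, which proves the claim.

Thus $S$ is dominated at $p_m$, and Theorem 3.4 applies. If $p\ge p_m$ and $P_{err}<1/6$, then (1) gives $h_p(S)<0.66+k/3<k$, a contradiction. This proves part 1. If $P_{err}\to0$ and $n\to\infty$, then (1) gives $h_p(S)=o(n)$, which proves part 2. ∎

## 5 Achievable rates of surface codes

In this section $p$ is an erasure probability. We consider CSS codes for which every column of $\mathbf H_X$ and of $\mathbf H_Z$ has weight at most two. Row weights are unrestricted. This class contains the surface codes of all tilings, with or without boundary, and in particular the $(2,m)$ codes of [8].

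After adding one vertex for the columns of weight one, $C_X=\ker\mathbf H_X$ is the cycle space of a multigraph whose edges are the qubits. Put $C_Z=\ker\mathbf H_Z$. For a set $\mathcal E$ of edges, let $g(\mathcal E)$ be the dimension of the image in $C_X/C_Z^\perp$ of the cycles contained in $\mathcal E$. Define $g^*$ by exchanging $X$ and $Z$. Let $\gamma(q)$ and $\gamma^*(q)$ be their expectations when each edge is erased with probability $q$.

The dimension count of Lemma 3.1 gives $g(\mathcal E)+g^*(\bar{\mathcal E})=k$; see also [22]. Hence
$$k=\gamma(\tfrac12)+\gamma^*(\tfrac12).\tag{6}$$
An erasure with $g+g^*\ge1$ is decoded wrongly with probability at least $1/2$. Vanishing error probability therefore implies $\gamma(p)+\gamma^*(p)=o(n)$.

**Theorem 5.1.** Let $0<p\le1/2$. Any such family of codes with $\gamma(p)+\gamma^*(p)=o(n)$, in particular any family with vanishing error probability, has asymptotic rate
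$$R\le50(1-2p)^2 .$$

The exponent $2$ is that of the classical fluctuation bounds in percolation [3, 7]. The following proposition is an analogue, for a rank, of the decision tree inequality of O'Donnell and Servedio [18].

**Proposition 5.2.** For $0<q<1$ and $\varsigma^2=q(1-q)$,
$$\varsigma^2\gamma'(q)\le4\varsigma\sqrt{3n\gamma(q)}+6\gamma(q).$$

*Proof.* **Exploration.** Examine the edges one at a time by a depth-first search of the erased subgraph, starting a new tree whenever the stack is empty. Each edge is examined once. The successive indicators $\omega_e$ of erasure are independent Bernoulli variables.

Fix $\tau>0$. Cut the examined edges into consecutive blocks $B_1,B_2,\dots$, ending a block as soon as its sum $\Sigma_j=\sum_{e\in B_j}(\omega_e-q)$ reaches $\tau$ in absolute value. The last block may be incomplete. By orthogonality of martingale increments, the number $N$ of complete blocks satisfies $\mathbb EN\le n\varsigma^2/\tau^2$.

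Put $r_j=g(\mathcal E)-g(\mathcal E\setminus B_j)$. We claim that
$$\sum_jr_j\le3g(\mathcal E)+N.\tag{7}$$

**Proof of (7).** Every erased edge outside the search forest closes a cycle with a path from a vertex (its *bottom*) to an ancestor of that vertex (its *top*). These cycles generate all the cycles in $\mathcal E$. Select $g=g(\mathcal E)$ of them that are independent modulo $C_Z^\perp$. Then $r_j$ is at most the rank of their restrictions to $B_j$.

Cycles closed before block $j$ do not meet it. Cycles closed during block $j$ contribute at most $g$ in total, summed over $j$.

Cycles closed later exist only if the block is complete. They meet $B_j$ only in the descending path $\Pi_j$ formed by the edges of $B_j$ that are still on the stack when the block ends. A vertex is interior to at most one of these paths. So the cycles whose top is interior to $\Pi_j$ contribute at most $g$ in total.

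Every other cycle closed later meets $\Pi_j$ in an initial segment, possibly empty. Among the distinct nonempty segments, each one except the longest ends at an interior vertex of $\Pi_j$ that is the lowest common ancestor of two bottoms. The forest has at most $g$ such ancestors. These cycles thus contribute at most $g+N$ in total, which proves (7).

**Differentiation.** Let $G_j$ and $G_j^-$ be the conditional expectations of $g(\mathcal E)$ and $g(\mathcal E\setminus B_j)$ given the first $j$ blocks. Since $g$ is increasing and the unexamined edges are independent, we have $G_j^-\le G_j$ and $G_j^-\le G_{j-1}$. Both differences $G_j-G_j^-$ and $G_{j-1}-G_j^-$ have expectation $\mathbb Er_j$. Moreover $-\tau-q\le\Sigma_j\le\tau+1-q$. Therefore
$$\mathbb E[g\,\Sigma_j]=\mathbb E[(G_j-G_j^-)\Sigma_j]-\mathbb E[(G_{j-1}-G_j^-)\Sigma_j]\le(2\tau+1)\,\mathbb Er_j .$$
Summing over $j$ and using (7), we obtain
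$$\varsigma^2\gamma'(q)=\mathbb E\Big[g\sum_e(\omega_e-q)\Big]\le(2\tau+1)\Big(3\gamma(q)+\frac{n\varsigma^2}{\tau^2}\Big).$$
Choose $\tau=\varsigma\sqrt{n/(3\gamma(q))}$. ∎

*Proof of Theorem 5.1.* One edge changes $g$ by at most one, so $\gamma(q)\le\gamma(p)+(q-p)n$ for $q\ge p$. With (6), this gives $R\le1-2p$, which suffices when $p\le0.49$.

Let $p>0.49$ and put $\psi=\sqrt{\gamma/n}$. On $[p,1/2]$ we have $\psi\le0.1+o(1)$ and $\varsigma^2\ge0.2499$. For large $n$, Proposition 5.2 gives
$$\psi'\le\frac{2\sqrt3}{\varsigma}+\frac{3\psi}{\varsigma^2}\le8.2 .$$
Hence $\psi(1/2)\le4.1(1-2p)+o(1)$. The same holds for $\gamma^*$, and (6) gives $R\le34(1-2p)^2$. ∎

### Application to percolation

**Corollary 5.3.** Let $G$ be a tiling of the hyperbolic plane, with dual $G^*$. Assume that it has finite quotient surfaces whose injectivity radii tend to infinity and whose codes have rates tending to $R>0$. Then the critical probabilities for bond percolation satisfy
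$$\min\big(p_c(G),p_c(G^*)\big)\le\tfrac12-\sqrt{R/200}.$$

*Proof.* The tiling is periodic because it has a finite quotient. Take $p\le1/2$ below both critical probabilities. A cluster contained in a planar ball carries no homology, so $g$ is at most the number of edges in the other clusters. As in [8], this number has expectation $o(n)$, and the same holds in the dual. Apply Theorem 5.1. ∎

The capacity argument gives the upper bound $\frac12-\frac R2$, so the corollary is stronger when $R<1/50$.

## 6 Concluding Remarks

- Theorem 4.1 shows that stabilizer codes with threshold $\frac14-\varepsilon$, if they exist, need generators of weight $\Omega(\log(1/\varepsilon))$. Over the erasure channel, weight four suffices to reach the no-cloning threshold exactly [12, 21].

- Sparsity enters only through Proposition 4.4. To bound the threshold of all stabilizer codes away from $1/4$, it would suffice to prove that proposition with a constant independent of $m$, after summation over $i$, for the distributions used in Theorem 3.4. We do not know how to do this.

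- The improvement in Theorem 4.1 is qualitative. Away from $p=1/4$, its rate bound is weaker than known bounds on the capacity.

- We do not know the best exponent in Theorem 5.1. It would also be interesting to compare this bound with the distance tradeoffs for surface codes in [15].

## Appendix: Two technical lemmas

*Proof of Lemma 4.2.* All gains vanish when $\Gamma_{\mathsf T}=0$. By homogeneity we may therefore assume $\Gamma_{\mathsf T}=1$. Put $v_x=d_x/\sqrt{\pi_x}$, with $v_x=0$ when $\pi_x=0$. Then $(\pi,v)$ lies in the compact set
$$\mathcal K=\Big\{(\pi,v):\ \pi\text{ a distribution},\ \sum_xv_x^2=1,\ \sum_xv_x\sqrt{\pi_x}=0\Big\}.$$
By (3), $\Delta$ is at least
$$\Delta_0=\frac1{216}\sum_xv_x^2(8\pi_x-3)^2+\frac1{12}\sum_uc_u^2b_u^2,$$
which is continuous on $\mathcal K$.

Label the elements of $\mathcal P$ by $1,2,3,4$. The three nontrivial characters correspond to the three ways of splitting these labels into two pairs. Consequently $\Delta_0$ and the gains of $\mathsf U,\mathsf T,\mathsf M$ are invariant under all permutations of the labels, and under $v\mapsto-v$.

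At a zero of $\Delta_0$, the vector $v$ is supported where $\pi_x=3/8$. There are at most two such labels, and the constraints defining $\mathcal K$ force exactly two. After relabelling, $v=(1,-1,0,0)/\sqrt2$. The character that separates $\{1,3\}$ from $\{2,4\}$ has $c_u\neq0$. So $b_u=0$, that is, $\pi_3=\pi_4=1/8$. Up to permutation, $\Delta_0$ thus has a single zero.

Near this zero, $\mathcal K$ is a smooth manifold with coordinates
$$t_1=\pi_1+\pi_2-\tfrac34,\quad t_2=\pi_1-\pi_2,\quad t_3=\pi_3-\pi_4,\quad t_4=v_3+v_4,\quad t_5=v_3-v_4 .$$
In $\Delta_0$, the terms $x=1,2$ control $t_1$ and $t_2$, and the terms $x=3,4$ control $t_4$ and $t_5$. The character above controls $t_2+t_3$. Hence $\Delta_0\ge c_2|t|^2$ near the zero, for some $c_2>0$.

The gains are smooth there. Exchanging $3$ and $4$ reverses the signs of $t_3$ and $t_5$. Exchanging $1$ and $2$ while changing $v$ to $-v$ reverses the signs of $t_2$, $t_4$ and $t_5$. So the partial derivatives of the gains in $t_2,\dots,t_5$ vanish at $t=0$.

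On the $t_1$-axis we have $\pi=(q,q,\frac12-q,\frac12-q)$, with $\Gamma_{\mathsf T}=1$ and $\Gamma_{\mathsf M}=4q/3$. We can therefore choose $\alpha$ and $\beta$ so that $\Gamma_{\mathsf U}-\alpha\Gamma_{\mathsf T}-\beta\Gamma_{\mathsf M}$ vanishes at $t=0$ together with its derivative in $t_1$. This function is then $O(|t|^2)=O(\Delta_0)$ near that zero, and by symmetry near every zero. Away from the zeros it is bounded, while $\Delta_0$ is bounded below by a positive constant. ∎

*Proof of Lemma 4.3.* First take $N=1$. The Lagrange basis polynomials for three distinct nodes of $\{1,\dots,9\}$ are bounded by $64$ on this set. So $|P|<\|P\|/192$ at no more than two points. In the same way, $|Q|<\|Q\|/16$ at no more than one point. At any remaining point, neither inequality holds.

For general $N$, apply this to the line in the first direction through a maximizer of $|P|$, and to the parallel line through a maximizer of $|Q|$. We obtain a value of the first variable for which the restrictions of $P$ and $Q$ have norms at least $\|P\|/192$ and $\|Q\|/16$. Conclude by induction, since $192\cdot16=3072$. ∎
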